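\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\lmax}{\ell_{\max}}

\begin{document}
\title{Learning Overlapping Concepts in Networks With Feedback:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lynch and Mallmann-Trenn~\cite{LM23} showed that a layered spiking neural network with feedback edges can learn to recognize any concept hierarchy with limited overlap.
We give a short, self-contained proof of their theorem, for the same algorithm.
The proof also lowers the number of showings per concept from $O(\lmax \log k + 1/\epsilon)$ to $O(\lmax \log k + \log(1/\epsilon))$, where $\lmax$ is the depth of the hierarchy, $k$ is the number of children of a concept, and $\epsilon$ is the recognition margin.
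The original statement leaves some lower bounds on the firing threshold unspecified. We give explicit bounds, and examples showing that bounds of this kind are needed.
\end{abstract}

\tableofcontents

\section{Introduction}

Lynch and Mallmann-Trenn~\cite{LM21,LM23} ask how a simple brain-like network can come to represent concepts that are built out of smaller concepts.
The main theorem of their second paper~\cite[Theorem 8.1]{LM23} treats the most general of their settings, in which concepts may share children and information may flow downward as well as upward.
Their algorithm makes two passes over the concepts.
The first learns the upward weights with Oja's rule~\cite{Oja}, and the second learns the downward weights with a one-step Hebbian rule.
The theorem says that the resulting network recognizes every concept from partial information.

In this paper, we prove that theorem directly from the definitions, using no earlier results.
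Like the theorem, our proof concerns noise-free training.

\paragraph{Motivation:}
The proof in~\cite{LM23} has several parts.
It takes the convergence analysis for trees from~\cite[Appendix A]{LM21}, which accounts separately for the early growth of the useful weights, their approach to a limit, and the decay of the other weights.
It argues that this analysis carries over to overlapping concepts.
It then appeals to a scaled variant, not written out there, of a recognition theorem for approximate weights.
We know of no other proof. Lynch's later papers~\cite{L24a,L24b} analyze recognition with many neurons per concept, and treat learning at most informally.

Most of this work can be avoided by measuring errors relative to the useful weights.
Scale those weights so that their common value $y$ tends to $1$, and let $b$ be the common value of the other weights.
At the learning rate of~\cite{LM23}, every step of Oja's rule multiplies both $(1-y)/y$ and $b/y$ by at most $4/5$.
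This holds from the first step on, so there are no phases to distinguish.
It tells us that a trained neuron computes the right potential up to an additive $\epsilon$.
That estimate serves for both learning passes and for recognition, and no separate theory of approximate or scaled weights is needed.

Several ingredients come from earlier work.
Taking ratios of coordinates is a standard device for the power method and for Oja's rule (see, e.g.,~\cite{OK85}), and $(1-y)/y$ is the usual substitution for the logistic equation.
Geometric convergence of Oja's rule for a single neuron is known~\cite{YYLT05}; see~\cite{CW19} for rates with random inputs.
Our treatment of overlap and of the Winner-Take-All choice follows the ideas of~\cite[Theorem 5.4 and Lemma 7.5]{LM23}.
Comparing a network with two ideal processes, one for firing and one for non-firing, appears in~\cite[Lemma 6.12]{LM23} and is developed in~\cite{L24b}.

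\paragraph{Paper contents:}
Sections~\ref{sec:data}, \ref{sec:network}, and~\ref{sec:problems} recall the data model, the network model, and the problems from~\cite{LM23}.
Section~\ref{sec:learning} contains the algorithm, the theorem, and its proof.
Section~\ref{sec:ff} derives the version for feed-forward networks, and Section~\ref{sec:conclusions} concludes.
Appendix~\ref{app:examples} shows how the algorithm can fail when the threshold is too low.

\paragraph{Contributions:}
The paper offers the following:
\begin{enumerate}
\item A complete proof of the learning theorem, with a single contraction inequality in place of the earlier convergence analysis (Sections~\ref{sec:oja}--\ref{sec:recognition}).
\item A training time that is logarithmic, rather than linear, in $1/\epsilon$ (Theorem~\ref{thm:main}).
\item Explicit conditions on the threshold, with examples explaining them (Section~\ref{sec:algorithm} and Appendix~\ref{app:examples}).
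\end{enumerate}

\section{Data Model}
\label{sec:data}

We fix positive integers $\lmax$, $n$, and $k$, recognition ratios $0 \le r_1 < r_2 \le 1$, an overlap bound $o \ge 0$, and a feedback strength $f \ge 0$.

\subsection{Concept Hierarchies}

A \emph{concept hierarchy} $\mathcal C$ is a set $C$ of concepts divided into \emph{levels} $C_0,\ldots,C_{\lmax}$, where $C_0$ is drawn from a fixed set $D_0$ of $n$ basic concepts. It has a parent/child relation with these properties:
\begin{enumerate}
\item The top level has $k$ concepts, and every concept below the top has a parent.\footnote{The second condition is implicit in~\cite{LM23}, where it underlies the bounds on the number of concepts.}
\item A concept at level $\ell \ge 1$ has exactly $k$ children, all at level $\ell-1$.
\item \emph{Limited overlap:} At most $ok$ of the children of any concept have another parent.
\end{enumerate}
The \emph{descendants} of $c$ are $c$ itself, its children, their children, and so on. Those at level $0$ form the set $leaves(c)$.

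Counting from the top gives $|C_\ell| \le k^{\lmax+1-\ell}$, and shows that a concept has at most $k^{\lmax}$ descendants at any one level.
If $o<1$, then each concept above level $0$ has an unshared child, so $|C_\ell| \le |C_0| \le n$.

\begin{observation}
\label{obs:overlap}
If $1 \le level(d) \le level(c)$ and $d$ is not a descendant of $c$, then at most $ok$ children of $d$ are descendants of $c$.
\end{observation}

\begin{proof}
Each such child has a parent that is a descendant of $c$, and this parent is not $d$.
\end{proof}

\subsection{Support}

Fix an input set $B \subseteq C_0$. For $X \subseteq C$ and $r \in [0,1]$, let
\begin{align*}
score(c,X) &= |children(c) \cap X| + f\,|parents(c) \cap X|,\\
\Phi_r(X) &= B \cup \{c \in C \setminus C_0 : score(c,X) \ge rk\}.
\end{align*}
The map $\Phi_r$ preserves inclusion, and $B \subseteq \Phi_r(B)$. Hence the iterates $\Phi_r^t(B)$ increase with $t$.

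\begin{definition}
{\bf Support:} $supp_{r,f}(B) = \bigcup_{t \ge 0} \Phi_r^t(B)$.
\end{definition}

The recursion in~\cite[Definition 2.4]{LM23} is $S(0)=B$ and $S(t+1) = S(t) \cup \Phi_r(S(t))$. Since the iterates increase, it produces the same sets.

\section{Network Model}
\label{sec:network}

A network $\mathcal N$ has layers $0,\ldots,\ell'_{\max}$ of $n$ neurons each.
Any two neurons in consecutive layers are joined by a weighted \emph{upward} edge and a weighted \emph{downward} edge.
Layer $0$ contains one \emph{input neuron} $rep(c)$ for each $c \in D_0$, and the environment decides when these fire.

Let $u$ be a non-input neuron.
Its upward potential $upot^u(t)$ is the total weight, at time $t-1$, of its incoming edges from neurons in the layer below that fire at time $t-1$.
Its downward potential $dpot^u(t)$ is defined likewise from the layer above, and is $0$ in the top layer.
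The \emph{potential} of $u$ is the sum of the two, and $u$ fires at time $t$ exactly when its potential is at least a threshold $\tau$.

The vector $W$ of upward weights into $u$ changes only when an external signal \emph{engages} $u$.
If this happens at time $t$, and $x$ is the $0/1$ firing vector of the layer below at time $t-1$, then Oja's rule with learning rate $\eta$ sets
\begin{equation}
\label{eq:oja}
W(t) = W(t-1) + \eta\, z\, \bigl(x - z\, W(t-1)\bigr), \qquad \text{where } z = upot^u(t).
\end{equation}

\section{Problem Statements}
\label{sec:problems}

A set $B \subseteq C_0$ is \emph{presented} at time $t$ if the input neurons firing at that time are precisely those in $rep(B)$.
To \emph{show} a concept $c$ is to present $leaves(c)$.
The network is \emph{quiet} when no non-input neuron fires.

\begin{definition}
\label{def:recognition}
{\bf Recognition:}
$\mathcal N$ $(r_1,r_2,f)$-\emph{recognizes} $\mathcal C$ if the concepts $c \in C$ have distinct neurons $rep(c)$ with the following property.
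Suppose that the network is quiet at time $t$, and that from then on the weights are fixed and a set $B \subseteq C_0$ is presented at every step. Then:
\begin{enumerate}
\item For every $c \in supp_{r_2,f}(B)$, neuron $rep(c)$ eventually fires after time $t$.
\item For every $c \notin supp_{r_1,f}(B)$, neuron $rep(c)$ never fires after time $t$.
\end{enumerate}
\end{definition}

\begin{definition}
{\bf Learning:}
A finite list of concepts is a $\sigma$-\emph{bottom-up schedule} if it contains every concept of $C$ at least $\sigma$ times, and the first occurrence of a concept comes after at least $\sigma$ occurrences of each of its children.
$\mathcal N$ $(r_1,r_2,f)$-\emph{learns} $\mathcal C$ \emph{with $\sigma$ repeats} if training with any such schedule yields a network that $(r_1,r_2,f)$-recognizes $\mathcal C$.
\end{definition}

\section{Learning in Networks with Feedback}
\label{sec:learning}

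\subsection{The Algorithm and the Main Theorem}
\label{sec:algorithm}

The algorithm is that of~\cite[Section 8.1]{LM23}. Let
\[
\tau = \frac{(r_1+r_2)\sqrt{k}}{2}, \qquad w = \frac{1}{k^{\lmax+1}}, \qquad \epsilon = \frac{r_2-r_1}{r_1+r_2}.
\]
At time $0$ the network is quiet and every edge has weight $w$.

The \emph{first pass} shows the concepts of a $\sigma$-bottom-up schedule in order, at distinct and possibly consecutive times. No input fires at other times.
Neurons are engaged only as prescribed by the following rule, which is~\cite[Assumption 7.3]{LM23}.

\begin{assumption}[Winner-Take-All]
\label{as:wta}
Let a concept of level $\ell \ge 1$ be shown at time $t$.
Call a layer $\ell$ neuron \emph{eligible} if, at time $t+\ell-1$, it has more than $ok$ incoming upward edges that come from firing neurons and have weight at least $w$.
At time $t+\ell$, one neuron of layer $\ell$ is engaged, namely an eligible one with the highest potential. Ties are broken arbitrarily.
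\end{assumption}

We write $rep(c)$ for the neuron engaged by the first showing of $c$.

The \emph{second pass} takes the concepts $c$ of levels $\ell = 1,\ldots,\lmax$ one at a time.
It shows $c$ at a time $t$ when the network is quiet.\footnote{Quiet starts, here and in Definition~\ref{def:recognition}, are also the setting of the proofs in~\cite[Section 6 and Lemma 8.3]{LM23}.}
It then assigns weight $f/\sqrt{k}$ to each downward edge that goes from a layer $\ell$ neuron firing at time $t+\ell$ to a layer $\ell-1$ neuron firing at time $t+\ell-1$.
At the end of the pass, the downward edges that received no assignment get weight $0$.

\begin{theorem}
\label{thm:main}
Let $\mathcal C$ be any concept hierarchy with $\lmax \le \ell'_{\max}$, and let $0 < \eta \le \frac{1}{2k}$. Assume that
\begin{equation}
\label{eq:tau}
\tau > 1 \qquad \text{and} \qquad \tau > o\sqrt{k} + \frac1k + \frac1{k^2}.
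\end{equation}
Then $\mathcal N$ $(r_1,r_2,f)$-learns $\mathcal C$ with $\sigma$ repeats, for every integer
\begin{equation}
\label{eq:sigma}
\sigma \ge \log_{1+\eta k} \frac{k^{\lmax+1}}{\epsilon}.
\end{equation}
In particular, for $\eta = \frac{1}{4k}$, it suffices to take $\sigma = \lceil 5(\lmax+1)\ln k + 5\ln(1/\epsilon) \rceil$.
\end{theorem}

Theorem 8.1 of~\cite{LM23} has $\eta = \frac{1}{4k}$ and $\sigma = O(\lmax \log k + 1/\epsilon)$.\footnote{It formally allows $r_1=r_2$, but then $\epsilon = 0$ and it gives no finite bound.}
A footnote there says that technical assumptions, such as lower bounds on $\tau$, have been left out. Condition~\eqref{eq:tau} supplies them.
For trees, where $o=0$, it reduces to $\tau>1$.
In general, it follows from two hypotheses used in that paper: $o<r_1$, from its Theorem 5.4, and $r_2-r_1 \ge 2/\sqrt{k}$, which is the gap in its Theorem 6.10 with $b=2$, after scaling. Indeed, these give $\tau > o\sqrt{k}+1$.
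Appendix~\ref{app:examples} shows that neither inequality in~\eqref{eq:tau} can be dropped.

We now prove Theorem~\ref{thm:main}.
Since $\tau \le \sqrt{k}$, condition~\eqref{eq:tau} gives $k \ge 2$ and $o<1$.
Since $r_1\sqrt{k}$ and $r_2\sqrt{k}$ both lie at distance $\epsilon\tau > \epsilon$ from $\tau$, it also gives
\begin{equation}
\label{eq:gap}
r_1\sqrt{k} + \epsilon \;<\; \tau \;<\; r_2\sqrt{k} - \epsilon .
\end{equation}

\subsection{Training a Single Neuron}
\label{sec:oja}

A non-input neuron is \emph{unused} if it has not yet been engaged.
It has been \emph{trained $m$ times on $K$} if it has been engaged exactly $m \ge 1$ times, and each time the vector $x$ in~\eqref{eq:oja} was the indicator vector of the set $K$.

\begin{lemma}
\label{lem:oja}
Suppose that $u$ has been trained $m$ times on a set $K$ of $k$ neurons.
\begin{enumerate}
\item The weights from $K$ into $u$ lie in $(w,1/\sqrt{k})$, and the other upward weights into $u$ lie in $(0,w)$.
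\item If $m \ge \sigma$, and the set $F$ of firing neurons in the layer below has size at most $1/w$, then the resulting upward potential of $u$ is within $\epsilon$ of $|F \cap K|/\sqrt{k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry, the weights from $K$ have a common value $y/\sqrt{k}$, and the others have a common value $b$.
Initially $y = w\sqrt{k} \in (0,1)$ and $b=w$.
Let $\gamma = \eta k \le 1/2$.
In a training step we have $z = y\sqrt{k}$, so~\eqref{eq:oja} gives new values $y'$ and $b'$ with
\begin{equation}
\label{eq:factors}
\frac{y'}{y} = 1-\gamma y^2+\gamma, \qquad
\frac{b'}{b} = 1-\gamma y^2, \qquad
\frac{1-y'}{1-y} = 1-\gamma y^2-\gamma y .
\end{equation}
For $0<y<1$, the first factor exceeds $1$ and the other two lie in $(0,1)$. Part 1 follows by induction.

The first factor is at least $(1+\gamma)(1-\gamma y^2)$, and the other two are at most $1-\gamma y^2$.
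So each step divides both $(1-y)/y$ and $b/y$ by at least $1+\gamma$.
These ratios start below $1/(w\sqrt{k})$ and $1$, respectively, and $(1+\gamma)^{-\sigma} \le \epsilon w$ by~\eqref{eq:sigma}.
Since $y<1$, after $m \ge \sigma$ steps we have
\[
1-y \le \epsilon/\sqrt{k} \qquad \text{and} \qquad b \le \epsilon w .
\]
Thus the contribution of $F \cap K$ falls short of $|F \cap K|/\sqrt{k}$ by an amount in $[0,\epsilon]$, and $F \setminus K$ adds an amount in $[0,\epsilon]$. This proves Part 2.
\end{proof}

\subsection{Showing a Concept}

Call a layer $j \ge 1$ \emph{sound} if each of its neurons either is unused, or is $rep(d)$ for exactly one level $j$ concept $d$ and has been trained on $rep(children(d))$.
The next lemma says that a showing activates just the descendants of the concept shown. We use it for both passes.

\begin{lemma}
\label{lem:show}
Let $c$ be shown at time $t$, and let $0 \le h \le level(c)$. Assume, for each $j$ with $1 \le j \le h$, that:
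\begin{enumerate}
\item At time $t+j-1$, layer $j$ is sound, and every level $j$ descendant of $c$ has a $rep$ that has been trained at least $\sigma$ times.
\item At time $t+j$, the downward potentials in layer $j$ are at most $1/k^2$.
\end{enumerate}
Then the layer $h$ neurons that fire at time $t+h$ are exactly the $reps$ of the level $h$ descendants of $c$.
\end{lemma}

\begin{proof}
We use induction on $h$. The case $h=0$ is the definition of showing.
For $h \ge 1$, the layer $h-1$ neurons firing at time $t+h-1$ are the $reps$ of the level $h-1$ descendants of $c$, and there are at most $k^{\lmax}$ of them.

Let $u$ be in layer $h$.
If $u$ represents a descendant of $c$, then the $reps$ of all $k$ of its children fire. By Lemma~\ref{lem:oja} and~\eqref{eq:gap}, its potential is at least $\sqrt{k}-\epsilon > \tau$.
Otherwise $u$ is unused or represents a non-descendant.
By Lemma~\ref{lem:oja} and Observation~\ref{obs:overlap}, at most $ok$ of the firing neurons reach $u$ with weight above $w$, and none with weight above $1/\sqrt{k}$.
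So its potential is at most $o\sqrt{k} + k^{\lmax}w + 1/k^2$, which is less than $\tau$ by~\eqref{eq:tau}.
\end{proof}

\subsection{First Learning Pass}

\begin{lemma}
\label{lem:first}
At every time $s$ of the first pass:
\begin{enumerate}
\item No unused neuron fires.
\item Every non-input layer is sound, and every showing of a level $\ell \ge 1$ concept $c$ at a time $t \le s-\ell$ has engaged $rep(c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use strong induction on $s$. Both parts hold for $s=0$.

Before time $s$, the inputs are sets $leaves(c)$, and the only non-input neurons that fire are $reps$.
So at each such time, at most $k^{\lmax}$ neurons fire in any layer, and at most $k^{\lmax-1}$ in any layer above layer $1$.
All downward weights equal $w$, so the downward potentials up to and including time $s$ are at most $1/k^2$.
An unused neuron therefore has potential at most $1/k+1/k^2<\tau$ at time $s$. This proves Part 1.

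For Part 2, the weights into layer $\ell$ change at time $s$ only if a level $\ell$ concept $c$ was shown at time $t=s-\ell$.
Every descendant of $c$ at a level $j$ with $1 \le j<\ell$ was shown at least $\sigma$ times by time $t-1$. By the inductive hypothesis, its $rep$ was trained at least $\sigma$ times by time $t+j-1$.
So Lemma~\ref{lem:show} applies with $h=\ell-1$: the layer $\ell-1$ neurons firing at time $s-1$ are exactly $rep(children(c))$.
Part 1 of Lemma~\ref{lem:oja} now sorts the neurons of layer $\ell$ as follows:
\begin{itemize}
\item The $rep$ of a concept other than $c$ is not eligible, by Observation~\ref{obs:overlap}.
\item An unused neuron is eligible, since $k>ok$, and has upward potential $kw$.
\item Neuron $rep(c)$, if already defined, is eligible and has upward potential greater than $kw$.
\end{itemize}
All neurons in the layer have the same downward potential.
So if $rep(c)$ is defined, it is engaged again.
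If not, then the layer contains an unused neuron, because $|C_\ell| \le n$, and one such neuron becomes $rep(c)$.
In both cases $rep(c)$ is trained on $rep(children(c))$, and the layer stays sound.
\end{proof}

Thus, after the first pass, the $reps$ are distinct, each non-input $rep(c)$ has been trained at least $\sigma$ times on $rep(children(c))$, and all other non-input neurons are unused.

\subsection{Second Learning Pass}

\begin{lemma}
\label{lem:second}
After the second pass, the downward edge from $rep(c)$ to $rep(d)$ has weight $f/\sqrt{k}$ whenever $d$ is a child of $c$. All other downward edges have weight $0$.
\end{lemma}

\begin{proof}
Let a level $\ell$ concept $c$ be shown to the quiet network at time $t$.
Firing climbs at most one layer per step, so the downward potentials in layer $j$ at time $t+j$ are $0$.
By Lemma~\ref{lem:show} with $h=\ell-1$ and $h=\ell$, this showing assigns a weight to exactly the edges from $rep(c)$ to $rep(children(c))$.
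\end{proof}

\subsection{Recognition}
\label{sec:recognition}

It remains to compare the trained network with the maps $\Phi_{r_1}$ and $\Phi_{r_2}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Renumber time so that the trained network is quiet at time $0$, and $B$ is presented from then on.
Let $X_t$ be the set of concepts in $C$ whose $reps$ fire at time $t$.
We show by induction on $t$ that no other neurons fire at time $t$, and that
\begin{equation}
\label{eq:sandwich}
\Phi_{r_2}^t(B) \;\subseteq\; X_t \;\subseteq\; \Phi_{r_1}^t(B).
\end{equation}
This gives both parts of Definition~\ref{def:recognition}. The claim holds for $t=0$, where $X_0=B$.

Assume the claim for $t$. Then at most $k^{\lmax+1}=1/w$ neurons fire in each layer.
An unused neuron has upward weights $w$ and downward weights $0$, so its potential at time $t+1$ is at most $1<\tau$.
For $c \in C \setminus C_0$, Lemmas~\ref{lem:oja} and~\ref{lem:second} show that the potential of $rep(c)$ at time $t+1$ is within $\epsilon$ of $score(c,X_t)/\sqrt{k}$.
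By~\eqref{eq:gap}, $rep(c)$ fires if this score is at least $r_2k$, and does not fire if it is below $r_1k$. That is,
\[
\Phi_{r_2}(X_t) \;\subseteq\; X_{t+1} \;\subseteq\; \Phi_{r_1}(X_t).
\]
Both maps preserve inclusion, so~\eqref{eq:sandwich} holds for $t+1$.
\end{proof}

\section{Learning in Feed-Forward Networks}
\label{sec:ff}

The same proof covers networks without downward edges, which are the subject of~\cite{LM21} and~\cite[Section 7]{LM23}.
There the input is presented just once, and recognition is required at a specified time.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, delete the downward edges and run only the first pass.
Suppose that $B \subseteq C_0$ is presented at a later time $t$.
Then $rep(c)$ fires at time $t+level(c)$ if $c \in supp_{r_2,0}(B)$, and does not fire at that time if $c \notin supp_{r_1,0}(B)$.
\end{corollary}

\begin{proof}
The proofs of Lemma~\ref{lem:first} and of~\eqref{eq:sandwich} apply with $f=0$ and all downward potentials equal to $0$.
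The firing in layer $\ell$ at time $t+\ell$ depends only on the input at time $t$, so we may suppose that the network is quiet at time $t$ and that $B$ stays presented.
For $f=0$, induction on $\ell$ shows that $\Phi_r^i(B) \cap C_\ell$ is the same for all $i \ge \ell$, and hence equals $supp_{r,0}(B) \cap C_\ell$.
Now apply~\eqref{eq:sandwich} after $level(c)$ steps.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

We have proved the learning theorem of~\cite{LM23} from one estimate for a single neuron, Lemma~\ref{lem:oja}, followed by short inductions on layers and on time.
The proof gives a training time logarithmic in $1/\epsilon$.
By~\eqref{eq:sandwich}, it also shows that the trained network recognizes a concept no later than the $r_2$-support recursion reaches it.
We close with two questions.

\paragraph{Noisy learning:}
Lemma~\ref{lem:oja} relies on a neuron seeing the same input at every step.
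When only a random subset of the children fires, as in~\cite[Section 6]{LM21}, the useful weights are no longer equal.
Can ratios shorten that analysis as well?

\paragraph{The threshold:}
Appendix~\ref{app:overlap} shows that $\tau$ must exceed $o\sqrt{k}$ by some margin.
We do not claim that $1/k+1/k^2$ is the best margin. What is the smallest one that works for all schedules?

\appendix

\section{Examples: Thresholds That Are Too Low}
\label{app:examples}

These examples are not used in the proof.
In each, one inequality in~\eqref{eq:tau} fails, and the neuron that the algorithm assigns to a level $2$ concept $c$ violates Definition~\ref{def:recognition}.
We take $k=4$, $\lmax=\ell'_{\max}=2$, $f=0$, and $\eta=1/16$, so that $w=1/64$ and $\tau=r_1+r_2$.
We let $\sigma$ be any integer satisfying~\eqref{eq:sigma}, and start every showing from a quiet network.

\subsection{Unused Neurons}

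Let $\mathcal C$ be a tree, with $o=0$, $r_1=1/4$, and $r_2=1/2$. Then $\tau=3/4$ satisfies only the second inequality in~\eqref{eq:tau}.
Lemmas~\ref{lem:oja}--\ref{lem:second} remain valid, because they use $\tau>1$ only through $k \ge 2$ and $\sqrt{k}-\epsilon>\tau$.

Train with each concept appearing exactly $\sigma$ times, and then present the $48$ leaves outside $leaves(c)$.
All $n-16$ unused neurons of layer $1$ receive potential $48w=\tau$, and fire.
Each reaches $rep(c)$ with the same positive weight, which does not depend on $n$.
So for large $n$, neuron $rep(c)$ fires although no leaf of $c$ is present.

\subsection{Overlap}
\label{app:overlap}

Let $1/2<r_1<r_2 \le 3/4$. Then $\tau>1$, and under either ratio a concept needs three supported children.
Start from a tree, and choose a level $1$ concept $d$ that is not a child of $c$.
For $q \in \{2,3\}$, identify $q$ leaves of $d$ with leaves of $q$ different children of $c$, and set $o=q/4$.
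Layer $1$ is still trained as in Lemma~\ref{lem:first}, because it sees the inputs directly.

Suppose that $rep(d)$ fires in every first-pass showing of $c$.
Then $rep(c)$ is trained on five neurons. Since $5\eta \le 1/2$, its weights from these five rise above $w$ and the others fall below $w$, so the Winner-Take-All choices are as before.
By symmetry, $rep(c)$ gives $rep(d)$ the same weight as the $rep$ of a true child.

Let $B_1$ consist of the leaves of three children of $c$, at most two of which overlap $d$.
Let $B_2$ consist of the leaves of $d$ and of two children of $c$.
After training, each of these sets activates exactly three of the five neurons, and nothing else in layer $1$.
So $rep(c)$ responds to both in the same way, although it must fire for $B_1$ and must not fire for $B_2$.

There are two ways to make $rep(d)$ fire as supposed:
\begin{enumerate}
\item Take $q=3$, and finish level $1$ before showing $c$.
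Then showing $c$ gives $rep(d)$ potential at least $3/2-\epsilon>\tau$.
So assuming just $\tau>1$ and $o<1$ is not enough.
\item Take $q=2$. Show $d$ exactly $m$ times before the showings of $c$, and finish training $d$ after them.
In the notation of Lemma~\ref{lem:oja}, showing $c$ gives $rep(d)$ potential $y+14b$.
By~\eqref{eq:factors}, each training step multiplies $(1-y)/b$ by at most $1-\gamma y$, and $y$ increases. So we can fix $m$ with $y+14b>1$.
Now choose $r_1$ and $r_2$ close enough to $1/2$ that $\tau \le y+14b$.
So assuming just $\tau>1$ and $o<r_1$ is not enough either.
\end{enumerate}

\end{document}
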